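\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diam}{diam}

\title{Which windows determine the Poisson intensity parameter of a Gibbs point process of finite interaction range?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary Gibbs point process in $\R^d$, $d\geq 2$, with an unspecified interaction of range $R$ is observed in a fixed convex window. We prove that its Poisson intensity parameter is identifiable if and only if the window contains a translate of every set of diameter $R$. Under a bound on the conditional intensity, it can be estimated uniformly consistently from replications if and only if the window contains a ball of radius $R$. For isotropic processes, the windows that determine the interaction are exactly the universal covers of Lebesgue's covering problem.
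\end{abstract}

\section{Introduction}

Point patterns are often recorded in quadrats, transects or thin sections whose size is comparable to the range of the interaction. One can then collect more windows, but not larger ones.

Consider a stationary Gibbs point process whose Papangelou conditional intensity has range $R$ and is written
\begin{equation}\label{eq:model}
\lambda(u,\bx)=\beta\,\widetilde\lambda(u,\bx),\qquad \widetilde\lambda(u,\emptyset)=1 .
\end{equation}
Coeurjolly and Morsli \cite{CM} showed that the \emph{Poisson intensity parameter} $\beta$ can be estimated with $\widetilde\lambda$ left unspecified. They divide the number of points having no neighbour within distance $R$ by the volume of the set of locations having no point within distance $R$. Both quantities are computed in the window eroded by $R$, so the estimator is undefined when the window contains no ball of radius $R$. We ask whether this limitation belongs to the estimator or to the problem: \emph{which windows contain enough information to recover $\beta$?}

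The answer involves two different thresholds. The law of the process in a convex window $W$ determines $\beta$ if and only if $W$ contains a translate of every set of diameter $R$. Thus a cube of side $R$ is enough, whereas the ratio-estimator needs a side larger than $2R$. For any other window, we construct a Gibbs process of range $R$ with $\beta>1$ that is exactly a unit-rate Poisson process in every translate of $W$. The ball of radius $R$ is the threshold for uniform estimation. Between the two thresholds consistent estimators exist, but no sample size guarantees a prescribed small error, even for interactions arbitrarily close to the Poisson case.

Two lines of earlier work bear on this question.

First, the variational principle shows that a potential is determined by the corresponding correlation functions. See Griffiths and Ruelle \cite{GR} for lattice systems, and Henderson \cite{Hen} and Frommer, Hanke and Jansen \cite{FHJ} for continuous pair potentials. Our proof that a covering window suffices adapts this classical entropy argument (see also \cite{Pre76}) to interactions of all orders. That argument gives no necessary condition. A window that is not a cover may be very long, and it then reveals many correlations beyond the range $R$. The main contributions here are the two converse statements, which make both thresholds exact.

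Second, there are classical non-Poisson processes that share with the Poisson process the counts in intervals \cite{Mor}, the $K$-function \cite{BS} or the $J$-function \cite{BB}. Our examples must match the whole law in the window and be Gibbs with a prescribed range. They use products of centred variables, as in the usual parity construction of partially independent variables. The bound for uniform estimation also uses random signs hidden in the fine digits of the data, an idea found in other settings in \cite{RB} and \cite{SP}.

Section~\ref{sec:back} sets out the model and the geometric notions. Section~\ref{sec:main} states the results, and Section~\ref{sec:ill} applies them to standard windows and discusses their scope. The longer proofs are in the Appendix.

\section{Background and assumptions}\label{sec:back}

\subsection{Basic definitions and tools}

Throughout, $d\geq2$ and $R>0$ are fixed. We write $\#\bx$ for the number of points of a configuration, $|\Lambda|$ for volume and $B(u,r)$ for a closed ball. If $\bX$ has law $P$, its restriction $\bX_\Lambda$ has law $P_\Lambda$. The unit-rate Poisson law is $\pi$, and $\KL$ is the Kullback--Leibler divergence.

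By the factorization of Ripley and Kelly \cite{RK}, a translation invariant conditional intensity of range $R$ has the form
\[
\lambda(u,\bx)=\exp\Big(-\sum_{\by\subseteq\bx}\Phi(\by\cup u)\Big).
\]
Here the potential $\Phi$ is a translation invariant function of nonempty finite configurations, with values in $(-\infty,\infty]$, which vanishes when $\diam\by>R$. We have $\beta=e^{-\Phi(\{0\})}$, assumed positive. For finite $\bx$, let $H(\bx)=\sum_{\emptyset\neq\by\subseteq\bx}\Phi(\by)$. We call $h=e^{-H}$ the \emph{interaction}, and identify interactions that agree almost everywhere.

The process $\bX$ is Gibbs if it satisfies the Georgii--Nguyen--Zessin (GNZ) formula
\[
\E\sum_{u\in\bX}f(u,\bX\setminus u)=\E\int f(u,\bX)\lambda(u,\bX)\,\dd u,\qquad f\geq0 .
\]
Equivalently \cite{NZ}, for bounded $\Lambda$, the law of $\bX_\Lambda$ given $\bX_{\Lambda^c}$ has density $\exp(-H_\Lambda(\cdot\cup\bX_{\Lambda^c}))/Z_\Lambda(\bX)$ with respect to $\pi_\Lambda$, where $H_\Lambda$ is the sum of $\Phi$ over the subsets that meet $\Lambda$. For the empty boundary condition, we denote this law by $\gamma_\Lambda$ and its normalizing constant by $Z_\Lambda$.

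For a translation invariant function $f$ of nonempty finite configurations, put
\[
\langle P,f\rangle=\E\sum_{\by\subseteq\bX}f(\by)\,\ind(\text{the barycentre of $\by$ lies in }B_*),
\]
where $B_*$ is the centred ball of unit volume.

\subsection{Examples of covering windows}

A \emph{window} is either a convex body (a compact convex set with nonempty interior) or a closed slab between two parallel hyperplanes. It is a \emph{translation cover} if it contains a translate of every set of diameter at most $R$. It is a \emph{Lebesgue cover} if it contains a congruent copy of every such set, reflections being allowed.

(i) A slab, or a rectangular box, is a cover in either sense if and only if its smallest width is at least $R$.

(ii) By Jung's theorem \cite{Jung}, a ball is a cover in either sense if and only if its radius is at least $R\sqrt{d/(2d+2)}$.

(iii) The least area of a planar Lebesgue cover is $c_{L}R^2$, where $c_L$ is the constant of Lebesgue's covering problem. It satisfies $0.832\leq c_L\leq0.8441$ \cite{BrSh,Gib}, and a recent preprint \cite{Mis} raises the lower bound to $0.8344$.

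\subsection{Main assumptions and discussion}

Let $\cM$ be the class of stationary Gibbs processes of range $R$ such that
\begin{equation}\label{eq:int}
\langle P,|\Phi|\rangle<\infty .
\end{equation}
This allows hard cores and phase transitions, and it does not require local stability or ergodicity. Let $\cM^{\rm iso}$ be the subclass in which $P$ and $\Phi$ are also invariant under the orthogonal group $O(d)$.

For estimation we use the class $\cM_K$, $K\geq2$, defined by $\lambda\leq K$ and $|\Phi(\by)|\leq K^{\#\by}$. For large $K$ it contains any given Strauss, piecewise Strauss, triplets or Geyer model of range $R$ with positive parameters. By the GNZ formula, $\lambda\leq K$ implies
\begin{equation}\label{eq:dom}
\frac{\dd P_\Lambda}{\dd\pi_\Lambda}(\bx)\leq e^{|\Lambda|}K^{\#\bx},\qquad P(\bX_\Lambda=\emptyset)\geq e^{-K|\Lambda|},
\end{equation}
so $\cM_K\subset\cM$.

Our counterexamples lie in the much smaller class $\cN_\eps$ defined by $|\lambda-1|\leq\eps$, where $0<\eps\leq1/2$. M\"obius inversion gives $|\Phi(\by)|\leq2^{\#\by-1}\sup|\log\lambda|$, so $\cN_\eps\subset\cM_2$. By scaling, the unit rate can be replaced by any other.

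\section{Recovering $\beta$ from a fixed window}\label{sec:main}

\subsection{Identifiability}

We say that $W$ \emph{determines} a quantity in a class if any two processes of the class with the same $P_W$ share that quantity. Covers enter through an identity of Horvitz--Thompson type. Let $G$ be the trivial group in the case of $\cM$ and translation covers, and $O(d)$ in the case of $\cM^{\rm iso}$ and Lebesgue covers. With $\dd U$ the Haar probability measure on $G$, put
\[
v_W(\by)=\int_G\big|\{u:u+U\by\subseteq W\}\big|\,\dd U .
\]

\begin{proposition}\label{prop:HT}
Let $W$ be a bounded cover. Let $P$ and $f\geq0$ be invariant under translations and under $G$, and suppose that $f(\by)=0$ when $\diam\by\geq R$. Then
\begin{equation}\label{eq:HT}
\langle P,f\rangle=\E\sum_{\by\subseteq\bX_W,\ \diam\by<R}f(\by)/v_W(\by).
\end{equation}
\end{proposition}

\begin{proof}
If $\diam\by<R$, a neighbourhood of $\by$ has a copy in $W$, so $v_W(\by)>0$. For any $F\geq0$, invariance and Tonelli's theorem give $\E\sum_\by F(\by)=\langle P,\overline F\rangle$, where $\overline F(\by)=\int_G\int F(u+U\by)\,\dd u\,\dd U$. For the summand in \eqref{eq:HT} we have $\overline F=f$.
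\end{proof}

Our first main result is that the covering condition is also necessary, even to recover the single number $\beta$.

\begin{proposition}\label{prop:id}
For a window $W$, the following statements are equivalent.

\noindent(i) $W$ determines $\beta$ in $\cM$.

\noindent(ii) $W$ determines the interaction in $\cM$.

\noindent(iii) $W$ is a translation cover.

\noindent If (iii) fails, every $\cN_\eps$ contains a process with $\beta>1$ whose restriction to each translate of $W$ is a unit-rate Poisson process.
\end{proposition}

Isotropy allows the window to be rotated.

\begin{proposition}\label{prop:iso}
Let $W$ be a window.

\noindent(i) $W$ determines the interaction in $\cM^{\rm iso}$ if and only if it is a Lebesgue cover.

\noindent(ii) If $W$ contains no ball of diameter $R$, it does not determine $\beta$ in $\cM^{\rm iso}$.

\noindent In both negative cases, there is a counterexample in every $\cN_\eps$ whose restriction to each congruent copy of $W$ is a unit-rate Poisson process.
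\end{proposition}

\subsection{Asymptotic properties of estimators}

We now observe $n$ independent copies of $\bX_W$, with $W$ fixed. Our second main result describes what can be achieved as $n\to\infty$.

\begin{proposition}\label{prop:est}
Let $W$ be a convex body with inradius $r_0$, and let $K\geq2$.

\noindent(i) There is an estimator of $\beta$ that is strongly consistent for every process in $\cM_K$ if and only if $W$ is a translation cover.

\noindent(ii) If $r_0\geq R$, there is an estimator with error $O_P(n^{-1/(d+2)})$ uniformly over the processes with $\lambda\leq K$. If $r_0>R$, the error can be made $O_P(n^{-1/2})$ uniformly.

\noindent(iii) If $r_0<R$, then for every $\eps$ there is $t>0$ such that, for every $n$ and every estimator $\widehat\beta_n$,
\[
\sup_{P\in\cN_\eps}P_W^{\otimes n}\big(|\widehat\beta_n-\beta|\geq t/2\big)\geq\frac12 .
\]
\end{proposition}

The case $r_0>R$ is the identity of \cite{CM} applied to replications. Statement (iii) shows that erosion by $R$, which looks like a crude edge correction, marks a real boundary. When the eroded window is empty, no other edge correction and no other method is uniformly consistent.

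\section{Illustration and discussion}\label{sec:ill}

Table~\ref{tab} gives the thresholds for boxes and balls. In the plane, the first threshold for a disc is the radius $R/\sqrt3$. A transect narrower than $R$ does not determine $\beta$, even if it is infinitely long and the process is isotropic. By Proposition~\ref{prop:iso}, finding the convex quadrat of least area that determines an isotropic interaction is Lebesgue's covering problem. That area is less than $27\%$ of the area $\pi R^2$ required by the ratio-estimator.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\hline
Window & Not identifiable & Consistent, not uniformly & Uniformly\\
\hline
Box, shortest side $w$ & $w<R$ & $R\leq w<2R$ & $w\geq2R$\\
Ball, radius $r$ & $r<j_dR$ & $j_dR\leq r<R$ & $r\geq R$\\
\hline
\end{tabular}
\caption{\label{tab}Estimation of $\beta$ in $\cM_K$, with $j_d=\sqrt{d/(2d+2)}$.}
\end{table}

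The counterexamples use interactions of high order, as model \eqref{eq:model} permits, and we make no claim of necessity for pairwise models. Those of Proposition~\ref{prop:est}(iii) oscillate rapidly and are not isotropic. In $\cM^{\rm iso}$, our results settle the identifiability of $\beta$ alone for boxes and slabs. They leave it open for windows that contain a ball of diameter $R$ without being Lebesgue covers.

\appendix

\section{Proofs of the positive statements}

\begin{proof}[Covers determine the interaction]
A covering slab contains a cube of side $R$, so we may assume that $W$ is bounded. Let $(P,\Phi)$ and $(P',\Phi')$ satisfy $P_W=P'_W$. Subsets of diameter exactly $R$ almost surely do not occur. Apply \eqref{eq:HT} to the positive and negative parts of $\Phi$ and $\Phi'$. By \eqref{eq:int}, each potential is integrable under both laws, with the same mean. Lemma~\ref{lem:ent} gives $\gamma_Q=\gamma_Q'$ for every cube $Q$. Since $h(\emptyset)=h'(\emptyset)=1$, it follows that $h=h'$ almost everywhere, and so $\beta=\beta'$.
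\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}(i)]
Necessity follows from the last assertion of Proposition~\ref{prop:id}. Let $W$ be a translation cover. We first show that $P_W\mapsto\beta$ is continuous in total variation on $\cM_K$. Suppose $P^{(j)}_W\to P_W$. By \eqref{eq:HT}, the right-hand side of \eqref{eq:ent} for the pair $P,P^{(j)}$ is at most
\[
\int g\,\dd|P_W-P^{(j)}_W|,\qquad g(\bx)=2\sum_{\by\subseteq\bx,\ \diam\by<R}K^{\#\by}/v_W(\by).
\]
Again by \eqref{eq:HT}, $g$ is integrable under the Poisson law of rate $K$. By \eqref{eq:dom} and dominated convergence, the integral tends to $0$. Lemma~\ref{lem:ent} and Pinsker's inequality give $\gamma_Q^{(j)}\to\gamma_Q$ in total variation. As $\beta|Q|=\gamma_Q(\#\bx=1)/\gamma_Q(\#\bx=0)$, we get $\beta_j\to\beta$.

Kernel estimators are strongly $L^1$-consistent for every density \cite{Dev}. Using one on each $W^k$, weighted by the empirical frequency of $k$ points, gives $\widehat P_n$ with $\widehat P_n\to P_W$ almost surely in total variation. Fix a sequence that is dense in $\{P_W:P\in\cM_K\}$, a subset of the separable space $L^1(\pi_W)$. Select its first term whose distance to $\widehat P_n$ is within $1/n$ of the infimum, and let $\widehat\beta_n$ be the parameter of that term. The selected laws converge almost surely to $P_W$, so $\widehat\beta_n\to\beta$.
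\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}(ii)]
Assume $B=B(0,r_0)\subseteq W$ and let $0<r<R$. Let $N$ be the indicator that $\bX_B$ consists of one point, lying in $B(0,r)$, divided by $|B(0,r)|$. Let $V=\ind(\bX_B=\emptyset)$. By the GNZ formula, $\E N$ is the average of $\E[V\lambda(u,\bX)]$ over $u\in B(0,r)$. When $V=1$ we have $\lambda(u,\bX)=\beta$, unless $\bX$ meets $B(0,R+r)\setminus B$. Hence $\E N-\beta\E V=O(r)$ uniformly, and this difference is zero if $R+r\leq r_0$. Moreover $\E V\geq e^{-K|B|}$ and $\E N^2=O(r^{-d})$. Take the ratio of the sample means of $N$ and $V$, with $r=n^{-1/(d+2)}$ if $r_0=R$ and with a small fixed $r$ if $r_0>R$.
\end{proof}

\section{Gibbs processes that are Poisson in the window}\label{app:B}

This appendix completes the proofs of Propositions~\ref{prop:id} and~\ref{prop:iso}. Here and in Appendix~\ref{app:C} we decrease $\eps$ so that $2\eps|B(0,R)|<1$.

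\subsection{Three preliminary observations}\label{sec:prelim}

Given $\eta>0$, call $x\in\bx$ \emph{isolated} if $B(x,\eta)$ contains no other point of $\bx$, and let $\iota(x,\bx)$ be the indicator of this event.

\emph{Local factors.} We define $h$ as a product of positive factors attached to \emph{anchors} by a translation invariant rule. The anchors are the isolated points, and Appendix~\ref{app:C} adds a second kind. Anchors of one kind are uniformly separated, and each carries a bounded number of factors. A factor at $x$ is \emph{local} if its value, and the fact that $x$ is an anchor, depend only on the configuration in $x+E$, for a fixed set $E\ni0$ of diameter less than $R$.

Inserting a point $u$ creates, removes or changes only factors with $u\in x+E$. Their number is bounded, and $x+E\subseteq B(u,R)$ for each of them. So if all factors are local, $\lambda(u,\bx)=h(\bx\cup u)/h(\bx)$ has range $R$. It is uniformly close to $1$ when the factors are.

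\emph{Expansion.} For a bounded function $f$ and small $t>0$, let
\begin{equation}\label{eq:D}
D_m(\bx)=\prod_{x\in\bx\cap B(0,m)}\big(1+t\,\iota(x,\bx)f(x,\bx)\big).
\end{equation}
Let $F$ be a bounded function of the configuration in $W$. By the Mecke formula, $\E_\pi[D_mF]-\E_\pi F$ is a finite sum of integrals, over nonempty $\eta$-separated finite sets $S$, of multiples of
\begin{equation}\label{eq:term}
\E_\pi\Big[F(\bX\cup S)\prod_{x\in S}\iota(x,\bX\cup S)f(x,\bX\cup S)\Big].
\end{equation}
If \eqref{eq:term} always vanishes, then $D_m\pi$ is a probability measure whose restriction to $W$ is $\pi_W$.

\emph{Extreme anchors.} Let $C$ be a finite set whose convex hull contains $B(0,\alpha)$. Suppose that $S\not\subseteq W$, and let $x\in S$ be farthest from $W$. Then
\begin{equation}\label{eq:escape}
\text{for every }U\in O(d)\text{ there is }c\in C\text{ with }d(x+Uc,W\cup S)\geq\alpha .
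\end{equation}
Indeed, $\{y:d(y,W)\leq d(x,W)\}$ is convex, contains $W\cup S$ and has $x$ on its boundary. Some point of $x+UC$ lies at least $\alpha$ beyond a supporting hyperplane at $x$.

\subsection{The construction}

We treat three cases together: (a) $W$ is not a translation cover, and $G$ is trivial; (b) $W$ is not a Lebesgue cover, and $G=O(d)$; (c) $W$ contains no ball of diameter $R$, and $G=O(d)$.

Take a compact set $C_0$ of diameter at most $R$ with no copy in $W$. In case (c), or if $W$ is a slab, take $C_0=B(0,R/2)$. The quantity
\[
\inf_{x\in\R^d,\,U\in G}\ \max_{c\in C_0}d(x+Uc,W)
\]
is positive, by compactness for a body and directly for a slab. It is $1$-Lipschitz in $C_0$ for the Hausdorff distance. After approximating and translating $C_0$, we obtain a finite set $C$ with $\diam C<R$ and a number $\alpha>0$ such that the convex hull of $C$ contains $B(0,\alpha)$ and
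\begin{equation}\label{eq:out}
\max_{c\in C}d(x+Uc,W)\geq\alpha\qquad(x\in\R^d,\ U\in G).
\end{equation}
In case (c) we keep $C$ in the interior of $B(0,R/2)$. Choose $\eta$ with $4\eta<\min(\alpha,R-\diam C)$. In case (c) require also $\max_{c\in C}\|c\|+2\eta<R/2$.

Lemma~\ref{lem:priv}, applied to the points of $C$, gives sets $A_c\subset B(c,\eta)$ and a radius $\rho$. Let $q$ be the $\pi$-probability that a ball of radius $\rho$ contains at least two points, and put
\[
\xi(v,\bx)=1-q^{-1}\ind\big(\#\bx_{B(v,\rho)}\geq2\big),\qquad
\psi_U(x,\bx)=\prod_{c\in C}\prod_{a\in A_c}\xi(x+Ua,\bx).
\]
Each $\xi(v,\cdot)$ is centred under $\pi$. Define $f$ as follows.

In case (a), $f=\psi_{\rm Id}$.

In case (b), suppose that $B(x,2\eta)$ contains exactly $d$ points other than $x$, whose displacements from $x$ are linearly independent and have distinct lengths. Order these by length, let $U\in O(d)$ be their Gram--Schmidt frame, and set $f=\psi_U$. Otherwise set $f=0$.

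In case (c), $f=\int_{O(d)}\psi_U\,\dd U$.

Attach the factor $1+tf$ to each isolated point. The resulting interaction is $G$-invariant, and the factors are local in cases (a) and (c). In case (b) the factor depends on the set $x+U((C\cup\{0\})+B(0,2\eta))$, of diameter less than $R$, where $U$ is read in $B(x,2\eta)$. The argument for local factors still applies. If $B(x,2\eta)\not\subseteq B(u,R)$, then $u$ lies in none of these sets and the factor is unchanged. Otherwise the frames before and after inserting $u$ can be read in $B(u,R)$, and the factor changes only if $u$ lies in the corresponding sets, which are then contained in $B(u,R)$.

Thus, for small $t>0$, $\lambda$ has range $R$ and $|\lambda-1|\leq\eps$. Lemma~\ref{lem:dob} gives a unique Gibbs law $P$, which is stationary and $G$-invariant. In cases (a) and (c), $\beta=h(\{0\})=1+t$. In case (b), $h\geq1+t$ on an open set of $(d+1)$-point configurations, since all the $\xi$ equal $1$ when the points are more than $\eta>2\rho$ apart.

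It remains to show that \eqref{eq:term} vanishes. Condition on $\bX$ in $\Delta=W\cup\bigcup_{x\in S}B(x,2\eta)$. This fixes $F$, the indicators $\iota$ and the frames. By Fubini's theorem, it suffices to show that $\prod_{x\in S}\psi_{U_x}(x,\bX\cup S)$ has conditional mean zero for arbitrary fixed $U_x\in G$.

There are $x\in S$ and $c\in C$ with $d(x+U_xc,W\cup S)\geq\alpha$. This follows from \eqref{eq:out} if $S\subseteq W$, and from \eqref{eq:escape} otherwise. Lemma~\ref{lem:priv} gives a private site $B(x+U_xa,\rho)$ with $a\in A_c$. It lies in $B(x+U_xc,2\eta)$, so it misses $\Delta$. Its centred factor $\xi$ is therefore independent of $\bX_\Delta$ and of all the other factors, and the conditional mean is zero.

So $D_m\pi$ is Poisson in $W$. Its conditional intensity equals $\lambda$ on $B(0,m-R)$, so by Lemma~\ref{lem:dob} it converges to $P$ in total variation on bounded sets. Hence $P_W=\pi_W$, and invariance extends this to all copies of $W$. \qed

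\section{Proof of Proposition~\ref{prop:est}(iii)}\label{app:C}

We first build an interaction of larger range that is Poisson in $W$. We then write it as an average of interactions of range $R$, in which random signs carry information along chains of close pairs of points.

\medskip\noindent\emph{Step 1: paths around the window.}
Put $\kappa=(R-r_0)/4$, $\alpha=\kappa/\sqrt d$, $\eta=\alpha/5$ and $r_1=R+\diam W$. Let $C=\{\pm\kappa\mathbf e_1,\dots,\pm\kappa\mathbf e_d\}$, whose convex hull contains $B(0,\alpha)$, and let $v_*=r_1\mathbf e_1$.

For $x\in W$, a supporting hyperplane at a nearest boundary point gives a unit vector $\theta$ with $\theta\cdot(y-x)\leq r_0$ for all $y\in W$. Go from $(R-2\kappa)\theta$ straight to $r_1\theta$, and then to $v_*$ along the sphere of radius $r_1$, which is connected since $d\geq2$. Translated by $x$, this curve stays at distance at least $2\kappa$ from $W$.

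Cover $W$ by finitely many balls of radius $\kappa$ centred in $W$, and discretize the corresponding curves. We obtain sequences $(v_{j,1},\dots,v_{j,L},v_*)$ in $B(0,r_1)$, $1\leq j\leq J$, with $\|v_{j,1}\|=R-2\kappa$ and steps of length at most $R/2$, such that
\begin{equation}\label{eq:paths}
\text{for each }x\in W\text{ there is }j\text{ with }\ d\big(x+\{v_{j,1},\dots,v_{j,L},v_*\},W\big)\geq\kappa .
\end{equation}
Apply Lemma~\ref{lem:priv} to all the points $c\in C$, $v_{j,l}$ and $v_*$ together. This gives sets $A_c$, $A_{j,l}$, $A_*$ and a radius $\rho$. Order each set arbitrarily.

\medskip\noindent\emph{Step 2: an interaction that is Poisson in $W$.}
A \emph{dimer} is a pair of points of $\bx$ at distance at most $\rho/4$, with no other point within $\rho/2$ of their midpoint. We identify a dimer with its midpoint, and write $\mathcal D$ for the set of dimers. Distinct dimers are more than $3\rho/8$ apart.

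Let $\delta>0$ be small, as specified in \eqref{eq:delta} below. Redefine $q=\E_\pi\#(\mathcal D\cap B(0,\delta))$ and, omitting $\bx$ from the notation,
\[
\xi(v)=1-q^{-1}\#(\mathcal D\cap B(v,\delta)),\qquad \psi(x)=\prod_{c\in C}\prod_{a\in A_c}\xi(x+a).
\]
For an ordered finite set $A$ and a function $g$ on $\R^d$, let
\[
(T_Ag)(u)=q^{-1}\sum_{a\in A}\Big(\prod_{a'\in A,\,a'<a}\xi(u+a')\Big)\sum_{p\in\mathcal D\cap B(u+a,\delta)}g(p-a).
\]
The sum telescopes for $g=1$:
\begin{equation}\label{eq:tel}
(T_A1)(u)=1-\prod_{a\in A}\xi(u+a).
\end{equation}
Define
\[
\mu_j=T_{A_{j,1}}\cdots T_{A_{j,L}}1,\qquad
\mu_j^*=T_{A_{j,1}}\cdots T_{A_{j,L}}T_{A_*}1,\qquad
\Psi=1-\sum_{j=1}^J\mu_j^*\prod_{i<j}(1-\mu_i).
\]
These functions are bounded uniformly in the configuration. When they are evaluated at $x$, each operator is evaluated at points $u$ with $\|u-x\|\leq L\delta$. Hence $T_A$ reads the configuration only in the sites $B(x+a,\rho)$, $a\in A$.

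We claim that \eqref{eq:term} vanishes for $f=\psi\Psi$. If $S\not\subseteq W$, then \eqref{eq:escape} and Lemma~\ref{lem:priv} give a centred factor of some $\psi(x)$ that is independent of everything else, as in Appendix~\ref{app:B}.

If $S\subseteq W$, take any $x\in S$, and $j$ as in \eqref{eq:paths}. Choose a private site of $x$ in each of $A_{j,1},\dots,A_{j,L},A_*$. These sites are more than $2\eta$ from $W$, so they enter \eqref{eq:term} only through $\Psi(x)$. Integrate first over the site from $A_*$. Each $\mu_i^*(x)$ is a linear combination of values $(T_{A_*}1)(u)$, whose coefficients and arguments do not depend on this site. By \eqref{eq:tel}, each such value has conditional mean $1$. So $\mu_i^*$ is replaced by $\mu_i$, and $\Psi(x)$ by $\prod_i(1-\mu_i(x))$. Now integrate over the sites from $A_{j,L},\dots,A_{j,1}$, in this order. In the same way, each integration removes the innermost operator of $\mu_j$. Finally $\mu_j(x)$ is replaced by $1$, and the product by $0$.

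This proves the claim. From now on $D_m$ denotes \eqref{eq:D} with $f=\psi\Psi$, so $D_m\pi$ is a probability measure that is Poisson in $W$.

\medskip\noindent\emph{Step 3: factorization over connected patterns.}
Put $A_{j,0}=\{0\}$ and $A_{j,L+1}=A_*$. A \emph{link} is a pair $ab$ with $a\in A_{j,l-1}$ and $b\in A_{j,l}$ for some $j$ and $1\leq l\leq L+1$. For an isolated point $x$, set $p(0)=x$. For $a\neq0$, let $p(a)$ be the dimer in $B(x+a,\rho/10)$, which is unique if it exists. Let $I_{ab}$ be the indicator that $p(a)$ and $p(b)$ exist and satisfy
\[
\|p(b)-p(a)-(b-a)\|\leq\delta .
\]
For a set $\Gamma$ of links, put $I_\Gamma=\prod_{ab\in\Gamma}I_{ab}$. Let $\mathcal G$ be the finite family of sets $\Gamma$ such that:

(G1) every vertex of $\Gamma$ is joined to $0$ by at most $L+1$ links of $\Gamma$;

(G2) the nonzero vertices of $\Gamma$ include a point of $A_*$, and they are connected among themselves by steps of length at most $R/2+2\eta$.

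\noindent This family does not depend on $\delta$. It is closed under unions, because $\diam A_*\leq2\eta$.

In the nested sums defining $\Psi(x)$, the arguments have the form $u=p(a)-a$, and $\#(\mathcal D\cap B(u+b,\delta))=I_{ab}$. So $\Psi(x)-1$ is a polynomial in the $I_{ab}$ with constant coefficients, whose monomials satisfy (G1). Every monomial of $\mu_j$ or $\mu_j^*$ has a vertex in each of $A_{j,1},\dots,A_{j,L}$, and every monomial of $\mu_j^*$ has one in $A_*$. Hence (G2) holds too, and $\Psi-1$ is a linear combination of the $I_\Gamma$, $\Gamma\in\mathcal G$.

For small $t$, expand $\log\big(1+\frac{t\psi}{1+t\psi}(\Psi-1)\big)$ in powers of $\Psi-1$, use $I_\Gamma I_{\Gamma'}=I_{\Gamma\cup\Gamma'}$, and exponentiate. This gives
\begin{equation}\label{eq:fact}
1+t\psi\Psi=(1+t\psi)\prod_{\Gamma\in\mathcal G}\big(1+w_\Gamma(\psi)I_\Gamma\big),
\end{equation}
where $w_\Gamma$ depends on the configuration only through $\psi(x)$, and is $O(t)$ uniformly.

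\medskip\noindent\emph{Step 4: patterns as chains of local tests.}
For each $\Gamma\in\mathcal G$, use (G2) to choose a walk $b_0,\dots,b_\ell$ through all the nonzero vertices, with steps of length at most $R/2+2\eta$. We require that $0b_0\in\Gamma$, that every link of $\Gamma$ not containing $0$ is traversed, and that the walk pauses at $b$ (that is, $b_{i-1}=b_i=b$ for some $i$) exactly when $0b\in\Gamma$. The walks do not depend on $\delta$. We fix $\delta$ so that, for all of them,
\begin{equation}\label{eq:delta}
2(\ell+1)(L+1)\delta<\rho/10 .
\end{equation}

Fix $\Gamma$. For dimers $p,p'$ and $1\leq i\leq \ell$, write $p\to_i p'$ if
\[
\|p'-p-(b_i-b_{i-1})\|\leq
\begin{cases}\delta&\text{if step $i$ traverses a link of $\Gamma$},\\ 2(L+1)\delta&\text{otherwise},\end{cases}
\]
and if, when step $i$ is a pause at $b$, the ball $B(p-b,\delta)$ contains an isolated point. By separation, a dimer has at most one successor and one predecessor under each $\to_i$. We claim that, for an isolated point $x$,
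\begin{equation}\label{eq:chain}
I_\Gamma=1\iff\text{there is a chain }p_0\to_1\cdots\to_\ell p_\ell\text{ with }p_0\in B(x+b_0,\delta).
\end{equation}
If $I_\Gamma=1$, then (G1) gives $\|p(b)-x-b\|\leq(L+1)\delta$ for every vertex $b$, and $p_i=p(b_i)$ is such a chain. Conversely, along such a chain \eqref{eq:delta} gives $\|p_i-x-b_i\|<\rho/10$, so $p_i=p(b_i)$. All links not containing $0$ are then satisfied. The isolated point found at a pause is within $\rho/10+\delta<\eta$ of $x$, so it equals $x$. Thus the links containing $0$ are satisfied too.

\medskip\noindent\emph{Step 5: an average of interactions of range $R$.}
Give each dimer $p$ signs $\sigma_{\Gamma,i}(p)\in\{-1,1\}$, for $\Gamma\in\mathcal G$ and $0\leq i\leq\ell$, and let $s>0$ be small. Dimers are our second kind of anchor. Each isolated point $x$ carries the factor $1+t\psi(x)$. For each $\Gamma$ we add the factors
\[
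\begin{array}{ll}
1+s^{-\ell-1}w_\Gamma(\psi(x))\,\sigma_{\Gamma,0}(p)&\text{at $x$, if there is a dimer }p\in B(x+b_0,\delta),\\[2pt]
1+s\,\sigma_{\Gamma,i-1}(p)\,\sigma_{\Gamma,i}(p')&\text{at $p$, if }p\to_ip',\\[2pt]
1+s\,\sigma_{\Gamma,\ell}(p)&\text{at every dimer }p.
\end{array}
\]
We call these start, step and end factors. Let $D_{m,\sigma}$ be the product of the factors at the isolated points in $B(0,m)$ and at the dimers in $B(0,m+r_1+R)$. The latter ball contains every chain \eqref{eq:chain} with $x\in B(0,m)$.

Suppose that the signs are independent and uniform. For each $\Gamma$, the step factors join the pairs $(i,p)$ into disjoint paths, each with at most one start factor and one end factor. Expand the product along one path. A nonconstant term has nonzero mean only if it uses a start factor, all $\ell$ steps and an end factor. Its mean is then $s^{-\ell-1}w_\Gamma\, s^{\ell+1}=w_\Gamma$. By \eqref{eq:fact} and \eqref{eq:chain},
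\begin{equation}\label{eq:avg}
\E_\sigma D_{m,\sigma}(\bx)=D_m(\bx).
\end{equation}

Now partition $(0,\rho/4]$ into $N$ equal intervals, and let $\omega$ assign an independent uniform vector of signs to each interval. Give a dimer the signs of the interval containing the distance between its two points. For each fixed $\omega$, this defines a deterministic translation invariant interaction. Its factors depend only on the following sets:
\[
\begin{array}{ll}
B(x,\kappa+2\eta)\cup B(x+b_0,\rho)&\text{for a factor at }x,\\
B(p,\rho)\cup B(p-b,2\eta)&\text{for a pause at }b,\\
B(p,\rho)\cup B(p+b_i-b_{i-1},\rho)&\text{for any other step},
\end{array}
\]
and on $B(p,\rho)$ for an end factor. Since $\|b\|\leq R-2\kappa+\eta$ whenever $0b\in\Gamma$, each set has diameter at most $R-\kappa+4\eta<R$. So all the factors are local.

Choose $s$ small, and then $t$ small, so that $|\lambda_\omega-1|\leq\eps$ for all $N$ and $\omega$. Lemma~\ref{lem:dob} gives a Gibbs law $P^\omega\in\cN_\eps$. A one-point configuration has no dimer, so every $P^\omega$ has $\beta=1+t$.

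\medskip\noindent\emph{Step 6: conclusion.}
Fix $m$ and $n$, and let $\bX_1,\dots,\bX_n$ be independent with law $\pi$. Their dimers in a bounded region almost surely have distinct lengths. For large $N$ these lengths fall in distinct intervals, and the signs are independent. By \eqref{eq:avg} and bounded convergence,
\[
\E_\omega\prod_{i=1}^nD_{m,\omega}(\bX_i)\longrightarrow\prod_{i=1}^nD_m(\bX_i)\quad\text{in }L^1(\pi^{\otimes n})\text{ as }N\to\infty .
\]
Let $Z_\omega=\E_\pi D_{m,\omega}$, which is bounded for fixed $m$. The cases $n=1,2$ give $\E_\omega(Z_\omega-1)^2\to0$. Therefore $\E_\omega(D_{m,\omega}\pi/Z_\omega)^{\otimes n}$ converges in total variation to $(D_m\pi)^{\otimes n}$, whose restriction to the $n$ windows is $\pi_W^{\otimes n}$.

The law $D_{m,\omega}\pi/Z_\omega$ has conditional intensity $\lambda_\omega$ on $B(0,m-R)$. By Lemma~\ref{lem:dob}, the distance between its restriction to $W$ and $P^\omega_W$ tends to $0$ as $m\to\infty$, uniformly in $N$ and $\omega$. Hence, for every $n$,
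\[
\E_\omega(P^\omega_W)^{\otimes n}\longrightarrow\pi_W^{\otimes n}\quad\text{in total variation as }N\to\infty .
\]
If the event $\{|\widehat\beta_n-1|<t/2\}$ has probability at most $1/2$ under $\pi_W^{\otimes n}$, the bound holds at $P=\pi$. Otherwise this event has probability greater than $1/2$ under some $(P_W^\omega)^{\otimes n}$, for which $\beta=1+t$. \qed

\section{Auxiliary lemmas}

The first lemma is a quantitative form of the classical entropy argument. For a cube $Q$, let $Q^+$ be the concentric cube whose side is longer by $2R$.

\begin{lemma}\label{lem:ent}
Let $(P,\Phi)$ and $(P',\Phi')$ belong to $\cM$, with $\langle P,|\Phi'|\rangle$ and $\langle P',|\Phi|\rangle$ finite. For every cube $Q$, the number $c_Q=P(\bX_{Q^+\setminus Q}=\emptyset)/|Q^+|$ is positive, and
\begin{equation}\label{eq:ent}
c_Q\KL(\gamma_Q\|\gamma'_Q)\leq\langle P,\Phi'-\Phi\rangle-\langle P',\Phi'-\Phi\rangle .
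\end{equation}
\end{lemma}

\begin{proof}
Every conditional law charges the empty configuration, so $c_Q>0$. Let $\Lambda$ be a cube tiled by $k$ translates of $Q^+$. Restricting the normalizing integral to configurations contained in $\Lambda$ gives $Z_{\Lambda^+}(\bX)\geq e^{-|\Lambda^+\setminus\Lambda|}Z_\Lambda$. In particular $Z_\Lambda<\infty$. By monotonicity and convexity of the divergence,
\[
\KL(P_\Lambda\|\pi_\Lambda)\leq-\E H_{\Lambda^+}(\bX)-\E\log Z_{\Lambda^+}(\bX).
\]
Adding $\E H(\bX_\Lambda)+\log Z_\Lambda$ to both sides gives
\[
\KL(P_\Lambda\|\gamma_\Lambda)\leq|\Lambda^+\setminus\Lambda|+\E\big[H(\bX_\Lambda)-H_{\Lambda^+}(\bX)\big]=o(|\Lambda|)
\]
as $k\to\infty$. The last equality uses \eqref{eq:int}, since the remaining subsets lie within a bounded distance of $\partial\Lambda$. The same holds for $P'$. In the following sum the normalizing constants cancel:
\begin{align*}
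\KL(P_\Lambda\|\gamma'_\Lambda)+\KL(P'_\Lambda\|\gamma_\Lambda)
&=\KL(P_\Lambda\|\gamma_\Lambda)+\KL(P'_\Lambda\|\gamma'_\Lambda)+\int(H'-H)\,\dd(P_\Lambda-P'_\Lambda)\\
&=|\Lambda|\big(\langle P,\Phi'-\Phi\rangle-\langle P',\Phi'-\Phi\rangle\big)+o(|\Lambda|).
\end{align*}
Condition on the configuration outside the $k$ inner translates of $Q$. Under both $P_\Lambda$ and $\gamma'_\Lambda$, these inner cubes are conditionally independent. When the rest of its tile is empty, an inner cube has law $\gamma_Q$, respectively $\gamma'_Q$, up to translation. The chain rule gives $\KL(P_\Lambda\|\gamma'_\Lambda)\geq|\Lambda|c_Q\KL(\gamma_Q\|\gamma'_Q)$. Divide by $|\Lambda|$ and let $k\to\infty$.
\end{proof}

The second lemma is a version of Dobrushin's uniqueness criterion. The birth-and-death coupling in its proof is standard, see \cite{Pre75,SS}.

\begin{lemma}\label{lem:dob}
Let $\lambda$ be a conditional intensity of range $R$ with $|\lambda-1|\leq\eps$ and $\vartheta=2\eps|B(0,R)|<1$. There is a unique Gibbs law $P$, and it has the invariances of $\lambda$. If $P'$ has conditional intensity $\lambda$ on a bounded set $\Lambda\supseteq\Delta+B(0,kR)$, then $P_\Delta$ and $P'_\Delta$ are within $2\eps|\Delta|\vartheta^k$ in total variation.
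\end{lemma}

\begin{proof}
For two boundary conditions, run birth-and-death processes in $\Lambda$ with birth rate $\lambda$ and unit death rate. Their equilibrium laws are the two conditional laws. Let births be common at the smaller of the two rates, and let common points die together. The coupled process has an equilibrium, since its birth rates are bounded.

In equilibrium, the intensity $g(u)$ of the points present in only one process equals the mean absolute difference of the birth rates at $u$. So $g\leq2\eps$, and $g(u)\leq2\eps\int_{B(u,R)}g$ whenever $B(u,R)\subseteq\Lambda$. Iterating gives $g\leq2\eps\vartheta^k$ on $\Delta$. This proves the bound for any two conditional laws, and hence for their mixtures. Consequently $\gamma_\Lambda$ converges in total variation on bounded sets as $\Lambda\uparrow\R^d$. The limit satisfies the GNZ formula, because $\lambda$ is bounded and local, and the same bound shows that it is unique.
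\end{proof}

The last lemma makes the cancellations in Appendices~\ref{app:B} and~\ref{app:C} exact.

\begin{lemma}\label{lem:priv}
Let $v_1,\dots,v_k\in\R^d$, not necessarily distinct, and let $\eta>0$. There are disjoint finite sets $A_i\subset B(v_i,\eta)\setminus\{0\}$ and $\rho\in(0,\eta/2)$ with the following property. Let $S$ be finite and $\eta$-separated, and let $U_x\in O(d)$ for $x\in S$. Call the balls $B(x+U_xa,\rho)$, indexed by $x\in S$ and $a\in A=\bigcup_iA_i$, \emph{sites}. Then for every $x\in S$ and every $i$, some site with index in $\{x\}\times A_i$ is \emph{private}, that is, disjoint from all the other sites.
\end{lemma}

\begin{proof}
Only the points $x'\in S$ within $2\max_i\|v_i\|+3\eta$ of $x$ can have sites meeting those of $x$. By separation their number is at most a constant $M$, which does not depend on the choice of the $A_i$. Choose $dM+1$ points for each $A_i$, so that all the pairwise distances in $A$ are different and any $d+1$ points of $A$ are affinely independent.

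An isometry that maps $d+1$ points of $A$ into $A$ preserves each pair among them, because the distances are different. As $d+1\geq3$, it fixes each of these points, so it is the identity. Hence $x+U_xA$ and $x'+U_{x'}A$ share at most $d$ points when $x\neq x'$. It follows that some point of $x+U_xA_i$ belongs to no other copy.

Translate $x$ to the origin. For each fixed number of neighbours, at most $M$, their positions and all the orthogonal matrices range over a compact set. On this set, the largest distance from a point of $U_xA_i$ to the other copies is continuous and positive, so it has a positive minimum. Take $2\rho$ smaller than these minima, than $\eta$ and than the smallest distance within $A$.
\end{proof}

\end{document}
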